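\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Off-Policy Prediction without Overlap:\\ Valid Prediction Sets and Their Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal off-policy prediction turns logged bandit data into prediction sets for the outcome of a new policy. Its finite-sample guarantees are informative only if the log contains the actions of that policy, or if an outcome density ratio is known. This excludes large slates and doses outside the logged range. We remove the overlap requirement when each unit's outcome is bounded and linear in features of the action, with an arbitrary joint law of contexts and coefficients. Our method combines signed weights with a small random jitter of the outcome. It has two-sided finite-sample coverage guarantees, even if the two policies have disjoint supports. We then determine how short any valid set can be. For slates with $L$ slots and $L^k\ll n\ll L^{k+1}$ samples, the optimal length is that of an oracle who knows exactly $k$ conditional moments of the outcome. For sample sizes between polynomial and exponential in $L$, the optimal excess length is asymptotic to $\Gamma\,(\log(L/\log n)/\log n)^2$ for regular target laws, with an explicit constant $\Gamma$. For doses outside the logged range, it is of order $(\log n)^{-2}$.
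\end{abstract}

\section{Introduction}

A policy is most in need of an offline check when it does something that has not been tried. A recommender that fills ten slots from twenty items each can show about $10^{13}$ pages, so a new policy may show only pages that never appear in the log. A new dosing rule may likewise leave the range of earlier doses. In both cases one would like to know the range of outcomes that an individual will face.

Taufiq et al.\ \cite{taufiq} introduced conformal off-policy prediction (COPP) to provide such ranges with finite-sample coverage. A distinctive feature of COPP is that it integrates the action out of its weights. It can therefore use every logged outcome, including outcomes of actions that the target policy never takes. But these weights depend on the unknown outcome law, and the authors list the overlap needed to estimate them as a limitation. Later methods recover exact guarantees by weighting or subsampling actions \cite{zhang,wan}, which gives up this feature. A basic question remains: \emph{how much can the outcomes of other actions certify about the outcome of an action that was never logged?}

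Some structure must link the actions. For the \textbf{mean} outcome the standard structure is linearity. With $L$ slots and $K$ items per slot, additivity over slots reduces the sample size from order $K^L$ to order $KL$ \cite{swaminathan}. This argument does not carry over to coverage, because the indicator that a sum lies in an interval is not additive.

In this paper we answer the question for outcomes that are linear in the action for each unit. The central observation is that a \emph{random} prediction set can contain each point $y$ with a probability that is a polynomial in $y$. Its coverage is then a polynomial in the action, which can be extrapolated without bias. Our contributions are as follows.
(i) We give a method with finite-sample coverage for every score, without overlap or an estimate of the outcome law (Propositions \ref{prop:cov} and \ref{prop:len}).
(ii) We determine the optimal length of valid sets for slates (Theorem \ref{thm:main}). We find its limit at polynomial sample sizes, its sharp constant at larger subexponential ones, and its order up to $n=K^L/L^3$. In particular, coming within $\varepsilon$ of the oracle length takes $L^{(1+o(1))\sqrt{\Gamma/\varepsilon}}$ samples, as $L\to\infty$ and then $\varepsilon\to0$. Prediction is thus far cheaper than importance weighting suggests, and provably harder than evaluating the mean.
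(iii) We obtain the optimal rate for continuous actions outside the logged support (Theorem \ref{thm:dose}).

\subsection{Problem Setup}\label{sec:setup}

Let $\cX$ be the context space, $\cA$ the action space and $\phi:\cA\to\R^D$ a known bounded feature map. A unit consists of a context $X$ and unobserved coefficients $(\theta_0,\theta)$. Its outcome under action $a$ is
\begin{equation}\label{eq:model}
Y(a)=\theta_0+\theta^\top\phi(a),\qquad Y(a)\in[-1,1]\ \text{ for all }a\in\cA .
\end{equation}
Let $\cM$ be the class of \emph{all} laws $P$ of $(X,\theta_0,\theta)$ that satisfy \eqref{eq:model}. If $\cA$ is finite and $\phi$ is the one-hot encoding, this is the unrestricted contextual bandit with bounded outcomes. Our two main examples are \emph{slates}, where $\cA=\{1,\dots,K\}^L$ and $Y(a)=\sum_{l=1}^L\theta_l(a_l)$, and \emph{doses}, where $\cA=[-1,1]^D$ and $\phi(a)=a$.

Actions are independent of the coefficients given $X$. We observe $n$ i.i.d.\ triples $(X_i,A_i,Y_i)$ with $A_i\sim\pi^b(\cdot\mid X_i)$ and $Y_i=Y_i(A_i)$. The behaviour policy $\pi^b$ and the target policy $\pi^*$ are known. Let $Q=Q(P)$ be the law of $(X,Y)$ under $\pi^*$, and fix $\alpha\in(0,1)$. A possibly randomized prediction set $\hat C$ is \emph{valid} if, for an independent $(X,Y)\sim Q(P)$,
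\begin{equation}\label{eq:valid}
\PP(Y\in\hat C(X))\ge1-\alpha\qquad\text{for every }P\in\cM .
\end{equation}

Write $\mu$ for the product of $P_X$ and Lebesgue measure on $[-1,1]$, and write $\mu g$ and $Qg$ for integrals. We compare
\[
\ell(Q)=\inf\{\mu g:\ 0\le g\le1,\ Qg\ge1-\alpha\}
\quad\text{and}\quad
\cL_n(Q)=\inf_{\hat C\text{ valid}}\ \sup_{P\in\cM:\,Q(P)=Q}\E_P|\hat C(X)| ,
\]
where $|\cdot|$ denotes length. The first is the average length achieved by an oracle who knows $Q$. The second is the best length that a valid method can guarantee when the target law happens to be $Q$. The infimum allows methods tailored to $Q$, which strengthens our lower bounds. Our upper bounds use methods that do not know $Q$.

\section{Background}

\subsection{Conformal prediction under policy shift}

Given a score $s(x,y)$ fitted on separate data, conformal prediction \cite{vovk} returns $\{y:s(x,y)\le\hat\lambda\}$, where $\hat\lambda$ is a quantile of the calibration scores. Under distribution shift the scores are weighted by a likelihood ratio \cite{tibshirani}. One can use the policy ratio $\pi^*(a\mid x)/\pi^b(a\mid x)$, which is known but may be huge or undefined. COPP uses the outcome ratio
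\[
w(x,y)=\frac{\int P(y\mid x,a)\,\pi^*(\mathrm da\mid x)}{\int P(y\mid x,a)\,\pi^b(\mathrm da\mid x)},
\]
which is often moderate but is unknown. With an estimate $\hat w$, its coverage bound loses $\frac12\E|\hat w-w|$.

\subsection{Prediction from moments}

Let $\Pi_k$ be the space of bounded measurable functions $p(x,y)$ that are polynomials of degree at most $k$ in $y$. Let $\cQ_k(Q)$ be the set of laws on $\cX\times[-1,1]$ that agree with $Q$ on $\Pi_k$. These laws share the context distribution and the first $k$ conditional moments of $Q$. Define
\[
\ell_k(Q)=\sup\{\ell(\tilde Q):\tilde Q\in\cQ_k(Q)\}.
\]
A forecaster who knows only these moments needs length at least $\ell_k(Q)$. The value $\ell_0(Q)=2(1-\alpha)$ is achieved without any data. The following simple result explains why we assume \eqref{eq:model}.

\begin{proposition}\label{prop:need}
Consider slates with uniform $\pi^b$ and deterministic $\pi^*$, and let $P\in\cM$. If $\hat C$ has coverage $1-\alpha$ under all outcome laws on $[-1,1]$, then $\E_P|\hat C(X)|\ge\ell_0(Q)-2nK^{-L}$. If it has this coverage under all such laws whose conditional mean is additive over slots, then $\E_P|\hat C(X)|\ge\ell_1(Q)-2nK^{-L}$.
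\end{proposition}

Hence every method whose validity rests only on the policy ratio is uninformative until $n$ is of order $K^L$. Additivity of the mean gives no more than the mean itself.

\section{Jittered Off-Policy Prediction}

\subsection{Polynomial weights}

Let $\Phi_k(a)$ be the vector of monomials of degree at most $k$ in $\phi(a)$, and let $\cV_k$ be their span. Put $\Sigma_k(x)=\E_{\pi^b}[\Phi_k\Phi_k^\top\mid x]$ and $m_k(x)=\E_{\pi^*}[\Phi_k\mid x]$. Assume that $m_k(x)$ lies in the range of $\Sigma_k(x)$, and define
\[
W_k(x,a)=m_k(x)^\top\Sigma_k(x)^{+}\Phi_k(a),\qquad
\Lambda_k=\E_{\pi^b}W_k^2=\E\sup_{v\in\cV_k}\frac{\E_{\pi^*}[v(A)\mid X]^2}{\E_{\pi^b}[v(A)^2\mid X]},
\]
with $0/0=0$. The weights may be negative. For $k=1$ they are the pseudoinverse weights of \cite{swaminathan}. If $p\in\Pi_k$, then for each unit the function $a\mapsto p(X,Y(a))$ lies in $\cV_k$. Conditioning on the unit therefore gives, whenever $\Lambda_k<\infty$,
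\begin{equation}\label{eq:transport}
\E_{\pi^b}[W_k(X,A)\,p(X,Y)]=Qp\qquad\text{for all }p\in\Pi_k .
\end{equation}

The quantity $\Lambda_k\ge1$ takes the place of overlap. For slates, $\cV_k$ is spanned by the functions of at most $k$ slots and has dimension
\[
N_k=\sum_{j=0}^k\binom Lj(K-1)^j .
\]
Under uniform logging, its complexification has an orthonormal basis of characters of $\Z_K^L$. These have modulus one, so Cauchy--Schwarz gives $\Lambda_k\le N_k$ for every target policy. If $\pi^b$ explores uniformly with probability $\epsilon$, then $\Lambda_k\le N_k/\epsilon$. For any compact feature set, the Kiefer--Wolfowitz theorem \cite{kiefer} provides a logging policy with $\Lambda_k\le\binom{D+k}{k}$ for all targets.

\subsection{Jittering the outcome}

Identity \eqref{eq:transport} applies to polynomials, whereas coverage is an indicator. To connect them, let $\xi$ have the Fej\'er--Korovkin density \cite{korovkin}
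\[
\kappa_k(\xi)=\frac1{\pi(k+2)}\Big|\sum_{j=0}^k\sin\Big(\frac{(j+1)\pi}{k+2}\Big)e^{\ii j\xi}\Big|^2,\qquad \xi\in[-\pi,\pi],
\]
and set $T_\xi(y)=\cos(\arccos y+\xi)$. For every bounded measurable $h$,
\[
\E\,h(T_\xi(\cos\omega))=\int_{-\pi}^{\pi}h(\cos u)\,\kappa_k(u-\omega)\,\mathrm du
\]
is an even trigonometric polynomial of degree at most $k$ in $\omega$. So $y\mapsto\E h(T_\xi(y))$ is an algebraic polynomial of degree at most $k$. By \eqref{eq:transport}, for \emph{every} bounded measurable $h$,
\begin{equation}\label{eq:jitter}
\E_{\pi^b}[W_k(X,A)\,h(X,T_\xi(Y))]=\E_{\pi^*}[h(X,T_\xi(Y))].
\end{equation}
Thus $W_k$ is an exact importance weight for the jittered outcome. The jitter is small. We have $|T_\xi(y)-y|\le|\xi|$, and the classical identity $\E\cos\xi=\cos\frac{\pi}{k+2}$ gives $\E\xi^2\le\frac{\pi^2}2\E(1-\cos\xi)\le25/(k+2)^2$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
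\textbf{Algorithm 1: Jittered off-policy prediction}

\textbf{Inputs:} calibration data, level $\alpha$, score $s$, degree $k$, a finite bound $\Lambda\ge\Lambda_k$.
\begin{enumerate}\itemsep0pt
\item Draw $\xi_1,\dots,\xi_n$ i.i.d.\ from $\kappa_k$ and set $V_i=s(X_i,T_{\xi_i}(Y_i))$.
\item Let $\hat R(\lambda)=n^{-1}\sum_{i=1}^nW_k(X_i,A_i)\one\{V_i>\lambda\}$.
\item Let $\hat\lambda=\inf\{\lambda\in\R:\hat R(\lambda)\le\alpha-2\sqrt{\Lambda/n}\}\in[-\infty,\infty]$.
\item For a test context $x$, draw a fresh $\xi\sim\kappa_k$.
\end{enumerate}
\textbf{Return} $\hat C(x)=\{y:s(x,T_\xi(y))\le\hat\lambda\}$.
\end{minipage}}
\end{center}

\subsection{Optimizing the inclusion probability}\label{sec:program}

When $\cX$ is finite, we can learn the polynomial directly. This is the version that attains the sharp constant. For $B\ge1$, let $\Pi_{k,B}=\{p\in\Pi_k:1-B\le p\le1\}$ and $\delta=B\sqrt{|\cX|(2k+1)\Lambda/n}$. Let $\hat p$ solve the convex program
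\begin{equation}\label{eq:program}
\min_{p\in\Pi_{k,B}}\ \frac1n\sum_{i=1}^n\int_{-1}^1p(X_i,y)_+\,\mathrm dy
\quad\text{subject to}\quad
\frac1n\sum_{i=1}^nW_k(X_i,A_i)\,(1-p(X_i,Y_i))\le\alpha-\delta ,
\end{equation}
with $\hat p=1$ if $\delta>\alpha$. Return $\{y:\hat p(x,y)\ge U\}$, where $U$ is an independent uniform variable on $[0,1]$.

\section{Theoretical Guarantees}

All proofs are in Appendix \ref{app}. The letter $C$ denotes a constant that may change from line to line.

\subsection{Coverage and length}

In the next two results $\cX$ is arbitrary and the score is fixed. We say that $s$ has no ties if $\mu(s=\lambda)=0$ for every $\lambda$.

\begin{proposition}[Coverage]\label{prop:cov}
Algorithm 1 is valid for every $n$, $k$ and $s$. If $s$ has no ties, then
\[
1-\alpha\le\PP(Y\in\hat C(X))\le1-\alpha+4\sqrt{\Lambda/n},
\]
and the coverage given the calibration data differs from $1-\alpha$ by at most $6\sqrt{\Lambda/n}$ in expectation.
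\end{proposition}

\begin{proposition}[Length]\label{prop:len}
Let $Q$ have a $\mu$-density $f$ that is $C^2$ in $y$, with $f,|\partial_yf|,|\partial_y^2f|\le M$. Run Algorithm 1 with $k\ge1$ and $s=-\hat f$, where $\hat f\ge0$ has no ties. Then, for an absolute constant $C$,
\[
\E|\hat C(X)|\le\ell(Q)+\frac C\alpha\Big(\|\hat f-f\|_{L^1(\mu)}+\frac M{k^2}+\sqrt{\frac\Lambda n}\Big).
\]
\end{proposition}

\noindent\textbf{Remark.} Fitting $\hat f$ does not require overlap either. The proof shows that the jittered target density is within $CM/k^2$ of $f$ in $L^1(\mu)$. That density is determined by $k$ conditional moments, and by \eqref{eq:transport} these are the regressions of $W_kY^j$ on $X$.

\medskip
\emph{From now on $\cX$ is a fixed finite set, and every context has positive probability.} This isolates the cost of the policy shift from the cost of regression on $x$.

\begin{proposition}\label{prop:program}
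The set defined by \eqref{eq:program} is valid. For every $p\in\Pi_{k,B}$ with $Qp\ge1-\alpha$, its expected length is at most $\mu(p_+)+6\delta/\alpha$. Moreover,
\begin{equation}\label{eq:dual}
\ell_k(Q)=\inf\{\mu(p_+):\ p\in\Pi_k,\ p\le1,\ Qp\ge1-\alpha\}.
\end{equation}
\end{proposition}

Call $Q$ \emph{regular} if it has a positive $\mu$-density $f$ that is $C^1$ in $y$ on $[-1,1]$, and there is a level $t>0$ such that:
\begin{enumerate}\itemsep0pt
\item $Q(f>t)=1-\alpha$;
\item the set $\cE=\{(x,y):f(x,y)=t\}$ is nonempty, and $|y|<1$ and $\partial_yf(x,y)\ne0$ on $\cE$.
\end{enumerate}
Then $\cE$ is the finite set of interior endpoints of the oracle intervals. Define
\[
\Gamma(Q)=\frac{\pi^2}{3t}\sum_{(x,y)\in\cE}P_X(x)\,(1-y^2)\,|\partial_yf(x,y)| .
\]

\begin{proposition}[The value of $k$ moments]\label{prop:moments}
If $Q$ is regular, then $k^2(\ell_k(Q)-\ell(Q))\to\Gamma(Q)$ as $k\to\infty$. The same limit holds if the infimum in \eqref{eq:dual} is restricted to $\Pi_{k,2}$.
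\end{proposition}

\subsection{The optimal length}

Our main result shows that, in the worst case, the log certifies no more than the moments that \eqref{eq:transport} can estimate. For slates, their number is
\[
k_n=\max\{k\le L:\ N_k\le n\}.
\]

\begin{theorem}[Slates]\label{thm:main}
Let $\pi^b$ be uniform and $\pi^*$ deterministic. Fix $Q$ and $\alpha$.
\begin{enumerate}
\item[(a)] Fix $K\ge3$ and $k\ge0$. If $L\to\infty$ with $n/L^k\to\infty$ and $n/L^{k+1}\to0$, then
\[
\cL_n(Q)\to\ell_k(Q).
\]
\item[(b)] Fix $K\ge3$ and let $Q$ be regular. If $L\to\infty$ with $\log n/\log L\to\infty$ and $\log n=o(L)$, then
\[
\cL_n(Q)-\ell(Q)\ \sim\ \frac{\Gamma(Q)}{k_n^2}\ \sim\ \Gamma(Q)\Big(\frac{\log(L/\log n)}{\log n}\Big)^2 .
\]
\item[(c)] Let $Q$ be regular. There are $c,C,k_0>0$, depending only on $Q$ and $\alpha$, such that for all $K\ge2$, all $L$ and all $n\le K^L/L^3$ with $k_n\ge k_0$,
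\[
c\,k_n^{-2}\le\cL_n(Q)-\ell(Q)\le C\,k_n^{-2}.
\]
\end{enumerate}
The upper bounds are attained by \eqref{eq:program} without knowledge of $Q$, and they also hold for stochastic targets. No other logging policy does better for all targets: for every $\pi^b$, each lower bound holds for some deterministic $\pi^*$.
\end{theorem}

By part (a), the optimal length is a staircase function of $\log n/\log L$, with steps at integers. For regular $Q$, let $k(\varepsilon)$ be the least $k$ with $\ell_k(Q)-\ell(Q)<\varepsilon$. The threshold for excess length below $\varepsilon$ is then $n\asymp L^{k(\varepsilon)}$, and $k(\varepsilon)\sim\sqrt{\Gamma(Q)/\varepsilon}$ by Proposition \ref{prop:moments}.

\begin{theorem}[Doses]\label{thm:dose}
Let $\cA=[-1,1]^D$ and $\phi(a)=a$, and let $Q$ be regular. Suppose that, for each $x$, the law $\pi^b(\cdot\mid x)$ is at least a positive multiple of Lebesgue measure on some cube, and $\pi^*$ chooses a single action outside the support of $\pi^b(\cdot\mid x)$. Then $\cL_n(Q)-\ell(Q)\asymp(\log n)^{-2}$ as $n\to\infty$.
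\end{theorem}

\noindent\textbf{Does overlap of the outcomes help?} One might hope to avoid these costs when the COPP weight $w$ is close to one. However, the lower bounds in Theorems \ref{thm:main}(c) and \ref{thm:dose} use only laws with $w\le1+O(1/k_n)$ and $w\le1+O(1/\log n)$, respectively (Lemma \ref{lem:share}). They persist if validity is required only for such laws.

\section{Related Work}

\textbf{Conformal prediction under shift:} Weighted conformal prediction \cite{tibshirani} was applied to counterfactuals in \cite{lei} and to general policies in \cite{taufiq}. Subsequent work gives subsampling methods \cite{zhang}, PAC guarantees \cite{wan}, doubly robust calibration \cite{yang} and sets for counterfactual decisions \cite{zheng}. For known shifts, minimax calibration rates are governed by the $\chi^2$ divergence \cite{isaev}. All of these rely on a known or estimated likelihood ratio. The quantity $\Lambda_k$ is the squared norm of the projection of the policy ratio on polynomials of degree $k$, and it can be finite when that ratio does not exist.

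\medskip\noindent\textbf{Slates:} Swaminathan et al.\ \cite{swaminathan} estimate the mean of an additive reward. Weights of higher degree are used for means under low-order interactions in \cite{cortez}. The closest work is that of Chaudhari et al.\ \cite{chaudhari}, who estimate the reward distribution by assuming that its conditional CDF is a sum of functions of a few slots. Additive rewards need not have this property: for $Y=L^{-1}\sum_la_l$ on $\{0,1\}^L$, the CDF at zero is $\prod_l(1-a_l)$. Our jitter makes their decomposition hold exactly. We know of no earlier matching bounds for prediction under additive rewards.

\medskip\noindent\textbf{Random coefficients:} Model \eqref{eq:model} is a random coefficient regression. Moment methods for it go back to Beran and Hall \cite{beranhall}, and asymptotic prediction intervals to Beran \cite{beran}. With regressors of limited range, logarithmic rates are known for estimating the coefficient density in fixed dimension \cite{hohmann,gaillac}. We do not assume that this density exists, our coverage holds in finite samples, and in Theorem \ref{thm:main} the dimension grows.

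\medskip\noindent\textbf{Moments and extremal functions:} The duality between moment constraints and polynomial minorants is classical \cite{karlin}. Prediction intervals are built from moments in \cite{jung,ahdritz}, and randomization is used to sharpen moment inequalities in \cite{ramdas}. Moment matching is a standard source of lower bounds \cite{lepski}, and Lemma \ref{lem:match} is related to the hidden-direction construction of \cite{diakonikolas}. Lemma \ref{lem:share} adapts the idea of additive secret sharing. The upper bound in Proposition \ref{prop:moments} uses Vaaler's approximation to the sign function \cite{vaaler}. The underlying extremal problem is a relative of the coefficient problem for bounded trigonometric polynomials \cite{mulholland}.

\section{Conclusion and Limitations}

When individual responses are linear in the action, off-policy prediction does not require overlap. The log determines a number $k$ of conditional moments of the target outcome. Randomized sets convert these moments into finite-sample coverage, at an excess length of order $k^{-2}$. For slates and for doses, no valid method does better.

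There are several limitations. We assume bounded outcomes and a known behaviour policy. Linearity is a real restriction, although coverage needs only that $\E[Y^j\mid X=x,A=\cdot\,]\in\cV_k$ for $j\le k$. Our sets are randomized and their coverage is marginal in $X$. The optimality results are for finite context spaces and deterministic targets, and the sharp ones require $K\ge3$. They concern the worst population with a given target law, so particular populations may be easier. Finally, the paper is theoretical. Since $N_k$ grows quickly, only small degrees will be affordable for large slates, and by Theorem \ref{thm:main} this cost cannot be avoided in the worst case.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ahdritz} G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.
\bibitem{beran} R. Beran. Prediction in random coefficient regression. \emph{J. Statist. Plann. Inference}, 1995.
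\bibitem{beranhall} R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 1992.
\bibitem{chaudhari} S. Chaudhari, D. Arbour, G. Theocharous and N. Vlassis. Distributional off-policy evaluation for slate recommendations. \emph{AAAI}, 2024. arXiv:2308.14165.
\bibitem{cortez} M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{J. Causal Inference}, 2023.
\bibitem{diakonikolas} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{gaillac} C. Gaillac and E. Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli}, 2022. arXiv:1905.06584.
\bibitem{hohmann} D. Hohmann and H. Holzmann. Weighted angle Radon transform: convergence rates and efficient estimation. \emph{Statist. Sinica}, 2016.
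\bibitem{isaev} R. Isaev, A. Conrad, D. Belomestny, E. Moulines and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
\bibitem{jung} C. Jung, C. Lee, M. Pai, A. Roth and R. Vohra. Moment multicalibration for uncertainty estimation. \emph{COLT}, 2021.
\bibitem{karlin} S. Karlin and W. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{kiefer} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{korovkin} P. P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{lei} L. Lei and E. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 2021.
\bibitem{lepski} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
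\bibitem{mulholland} H. P. Mulholland. On two extremum problems for polynomials on the unit circle. \emph{J. London Math. Soc.}, 1956.
\bibitem{ramdas} A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
\bibitem{swaminathan} A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dud\'ik, J. Langford, D. Jose and I. Zitouni. Off-policy evaluation for slate recommendation. \emph{NeurIPS}, 2017.
\bibitem{taufiq} M. F. Taufiq, J.-F. Ton, R. Cornish, Y. W. Teh and A. Doucet. Conformal off-policy prediction in contextual bandits. \emph{NeurIPS}, 2022. arXiv:2206.04405.
\bibitem{tibshirani} R. Tibshirani, R. F. Barber, E. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem{vaaler} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12:183--216, 1985.
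\bibitem{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{wan} Y. Wan, Y. Li and X. Wu. PAC off-policy prediction of contextual bandits. arXiv:2507.16236.
\bibitem{yang} Y. Yang, A. K. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. \emph{J. R. Stat. Soc. B}, 2024.
\bibitem{zhang} Y. Zhang, C. Shi and S. Luo. Conformal off-policy prediction. \emph{AISTATS}, 2023.
\bibitem{zheng} Y. Zheng and Y. Jin. Prediction sets for counterfactual decisions: coverage, optimality, and conformal prediction. arXiv:2607.02206.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use three elementary facts throughout.

\medskip\noindent\emph{Mixing.} For bounded $g\le1$, let $\gamma\in[0,1]$ be the least number for which $g^\sharp=(1-\gamma)g+\gamma$ satisfies $Qg^\sharp\ge1-\alpha$. Then $\gamma\le(1-\alpha-Qg)_+/\alpha$, so
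\begin{equation}\label{eq:mix}
\ell(Q)\le\mu(g^\sharp_+)\le\mu(g_+)+\tfrac2\alpha(1-\alpha-Qg)_+ .
\end{equation}

\noindent\emph{Level sets.} If $\tilde Q$ has $\mu$-density $\tilde f$ and $0\le g\le1$, then $\tilde Qg-t\,\mu g\le\mu((\tilde f-t)_+)$, with equality for $g=\one\{\tilde f>t\}$. Hence a regular $Q$ has $\ell(Q)=\mu(f>t)$, and for $\tilde Q$ with the same context law,
\begin{equation}\label{eq:level}
t\,(\ell(\tilde Q)-\ell(Q))\ge\mu\big((f-t)_+-(\tilde f-t)_+\big).
\end{equation}

\noindent\emph{Two populations.} Let $P,\tilde P\in\cM$ have the same context law and target laws $Q,\tilde Q$. Let $d_H^2=\int(\sqrt p-\sqrt{\tilde p})^2$ be the squared Hellinger distance between their laws of one logged triple. It is at most the $\chi^2$ divergence. If $\hat C$ is valid, then $g(x,y)=\PP_{\tilde P}(y\in\hat C(x))$ has $\tilde Qg\ge1-\alpha$, so $\E_{\tilde P}|\hat C(X)|\ge\ell(\tilde Q)$. Lengths lie in $[0,2]$, and the two logs are within $\sqrt{n}\,d_H$ in total variation. Thus
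\begin{equation}\label{eq:two}
\cL_n(Q)\ge\ell(\tilde Q)-2\sqrt{n}\,d_H .
\end{equation}

\subsection{Proof of Proposition \ref{prop:need}}

Let $a^*(x)$ be the target action, let $k\in\{0,1\}$ and take $\tilde Q\in\cQ_k(Q)$. Replace the outcome law at $(x,a^*(x))$ by $\tilde Q(\cdot\mid x)$, and leave all other actions unchanged. If $k=1$, this preserves every conditional mean. So in either case $\hat C$ has coverage $1-\alpha$ under the new law, and its expected length there is at least $\ell(\tilde Q)$. The two logs can be coupled to agree unless some $A_i=a^*(X_i)$, which has probability at most $nK^{-L}$. Take the supremum over $\tilde Q$. \qed

\subsection{Proof of Proposition \ref{prop:cov}}

Put $\delta_0=2\sqrt{\Lambda/n}$. If $\delta_0>\alpha$, the upper bound on coverage is trivial. The argument below covers all values of $\delta_0$.

For $\lambda\in[-\infty,\infty]$ let $R(\lambda)=\PP_{\pi^*}(s(X,T_\xi(Y))>\lambda)$. The miscoverage given the data and $\xi_1,\dots,\xi_n$ is $R(\hat\lambda)$. By \eqref{eq:jitter}, $\E\hat R(\lambda)=R(\lambda)$. Let $Z^\pm=\sup_\lambda\pm(\hat R(\lambda)-R(\lambda))$, which are nonnegative because $\hat R(\infty)=R(\infty)=0$. Write $W_i=W_k(X_i,A_i)$. Symmetrization with independent signs $\epsilon_i$ gives
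\[
\E Z^\pm\le\frac2n\,\E\sup_\lambda\sum_i\epsilon_iW_i\one\{V_i>\lambda\}.
\]
Condition on the $(W_i,V_i)$ and sort them by decreasing $V_i$. The supremum is at most $\max_{0\le j\le n}S_j$, where $S_j$ are the partial sums of the $\epsilon_iW_i$. L\'evy's inequality $\PP(\max_jS_j>z)\le2\PP(S_n>z)$ bounds the conditional mean of this maximum by $\E|S_n|\le(\sum_iW_i^2)^{1/2}$. Hence $\E Z^\pm\le\delta_0$.

If $\hat\lambda=\infty$, then $R(\hat\lambda)=0$. Otherwise $\hat R(\hat\lambda)\le\alpha-\delta_0$, because $\hat R$ is a right-continuous step function. In both cases
\begin{equation}\label{eq:R}
R(\hat\lambda)\le(\alpha-\delta_0+Z^-)_+ .
\end{equation}
For $\delta_0\le\alpha$ this gives $\E R(\hat\lambda)\le\alpha$. For $\delta_0>\alpha$ the level $\alpha-\delta_0$ in step 3 is negative, and we read that step as returning $\hat\lambda=\infty$, in line with the convention after \eqref{eq:program}. This proves validity, and \eqref{eq:R} also gives $\E(R(\hat\lambda)-\alpha)_+\le\delta_0$.

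The law of $(X,T_\xi(Y))$ is absolutely continuous with respect to $\mu$, so $R$ is continuous if $s$ has no ties. Let $\delta_0\le\alpha$. For $\lambda<\hat\lambda$ we have $R(\lambda)>\alpha-\delta_0-Z^+$. Letting $\lambda\uparrow\hat\lambda$ gives $R(\hat\lambda)\ge\alpha-\delta_0-Z^+$. This inequality is trivial if $\hat\lambda=-\infty$ or $\delta_0>\alpha$. Therefore
\begin{equation}\label{eq:over}
\E(\alpha-R(\hat\lambda))_+\le2\delta_0 ,
\end{equation}
and the remaining claims follow. \qed

\subsection{Proof of Proposition \ref{prop:len}}

Let $Y\sim f(x,\cdot)$ and $\Omega=\pm\arccos Y$, with an independent fair sign. On the circle, $\Omega$ has density $F(\omega)=\frac12f(x,\cos\omega)|\sin\omega|$. Its derivative has total variation at most $CM$, so $\|F(\cdot+\xi)+F(\cdot-\xi)-2F\|_1\le CM\xi^2$. Since $\xi$ is symmetric, $T_\xi(Y)$ has the law of $\cos(\Omega+\xi)$. Hence the laws of $Y$ and $T_\xi(Y)$ are within $\tau=CM/k^2$ in total variation. The same holds for uniform $Y$, because $M\ge1/2$. So, given $\hat\lambda$, the set $S=\{\hat f\ge-\hat\lambda\}$ satisfies
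\[
\E\big[|\hat C(X)|\,\big|\,\hat\lambda\big]\le\mu(S)+2\tau,\qquad Q(S)\le1-R(\hat\lambda)+\tau .
\]

Let $\epsilon=\|\hat f-f\|_{L^1(\mu)}$. If $0\le g\le1$ and $\mu g\le\mu(S)$, the Neyman--Pearson lemma gives $\mu(\hat fg)\le\mu(\hat f\one_S)$, and so $Qg\le Q(S)+\epsilon$. Now let $g_0$ be feasible for $\ell(Q)$, and take any $\gamma>[(Q(S)-1+\alpha)_++\epsilon]/\alpha$. If $\gamma\le1$, then $g=(1-\gamma)g_0+\gamma$ has $Qg\ge1-\alpha+\gamma\alpha>Q(S)+\epsilon$. Hence $\mu(S)\le\mu g\le\mu g_0+2\gamma$. The last bound is trivial if $\gamma>1$. We conclude that
\[
\mu(S)\le\ell(Q)+\tfrac2\alpha\big[(\alpha-R(\hat\lambda))_++\tau+\epsilon\big].
\]
Take expectations and use \eqref{eq:over}. \qed

\subsection{Proof of Proposition \ref{prop:program}}

\emph{Validity and length.} We may assume $\delta\le\alpha$, so that $p=1$ is feasible. Let
\[
Z=\sup_{p\in\Pi_{k,B}}\Big|\frac1n\sum_iW_i(1-p(X_i,Y_i))-Q(1-p)\Big| .
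\]
Let $\mathbf t(y)$ be the vector of the first $k+1$ Chebyshev polynomials, orthonormal for the arcsine law. Then $\|\mathbf t(y)\|^2\le2k+1$. By Parseval's identity, the coefficient vector of $1-p(x,\cdot)$ has norm at most $B$. By \eqref{eq:transport}, $Z\le B\sum_x\|Z_x\|$, where $Z_x$ is the centred average of the vectors $W_i\one\{X_i=x\}\mathbf t(Y_i)$. Hence
\[
\E Z\le B\sum_x\big((2k+1)\,\E[W_1^2\one\{X_1=x\}]/n\big)^{1/2}\le\delta .
\]
The set contains $y$ with probability $\hat p(x,y)_+\ge\hat p(x,y)$. Its miscoverage is therefore at most $\E\,Q(1-\hat p)\le\alpha-\delta+\E Z\le\alpha$.

Let $p\in\Pi_{k,B}$ satisfy $Qp\ge1-\alpha$, and set $\gamma=(Z+\delta)/(\alpha+Z)\le1$. Then $(1-\gamma)p+\gamma$ is feasible for \eqref{eq:program}, and its objective exceeds that of $p$ by at most $2\gamma$. Also $\E\gamma\le2\delta/\alpha$. Replacing the empirical context law by $P_X$ changes the objective of $\hat p$ by at most twice their $\ell^1$ distance, whose mean is at most $\sqrt{|\cX|/n}\le\delta$. So $\E\mu(\hat p_+)\le\mu(p_+)+4\delta/\alpha+2\delta$.

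\medskip\noindent\emph{Duality.} If $p$ is feasible in \eqref{eq:dual}, then $p_+$ is feasible for $\ell(\tilde Q)$ for every $\tilde Q\in\cQ_k(Q)$. This proves ``$\le$''.

For the converse, consider $G(g,\nu)=\mu g+\nu(1-\alpha-g)$. Here $g$ ranges over continuous functions with values in $[0,1]$, and $\nu$ over the convex, weak-$*$ compact set $\{\lambda\tilde Q:0\le\lambda\le2/\alpha,\ \tilde Q\in\cQ_k(Q)\}$. Continuous functions are dense in $L^1(\mu+\tilde Q)$, so $\inf_gG(g,\lambda\tilde Q)\le\ell(\tilde Q)\le\ell_k(Q)$. The function $G$ is affine and continuous in each argument. By Sion's minimax theorem, for each $\epsilon>0$ there is a $g$ with
\[
\mu g+\tfrac2\alpha\Big(1-\alpha-\min_{\tilde Q\in\cQ_k(Q)}\tilde Qg\Big)_+\le\ell_k(Q)+\epsilon .
\]
The functional $h\mapsto\inf\{Qp:p\in\Pi_k,\ p\ge h\}$ is sublinear on continuous functions, and the linear functionals below it are exactly the members of $\cQ_k(Q)$. The Hahn--Banach theorem, applied at $h=-g$, gives $\min_{\tilde Q}\tilde Qg=\sup\{Qp:p\in\Pi_k,\ p\le g\}$. So some $p\le g$ in $\Pi_k$ has $\mu(p_+)+\frac2\alpha(1-\alpha-Qp)_+\le\ell_k(Q)+2\epsilon$. By \eqref{eq:mix}, $p^\sharp$ is feasible in \eqref{eq:dual} with value at most $\ell_k(Q)+2\epsilon$. \qed

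\subsection{Proof of Proposition \ref{prop:moments}}

Put $N=k+1$. For a given context $x$, let $F(\omega)=f(x,\cos\omega)-t$. Let $\omega_1,\dots,\omega_r\in(0,\pi)$ be its zeros in $[0,\pi]$, and let $c_i=F'(\omega_i)\ne0$. With $y_i=\cos\omega_i$,
\begin{equation}\label{eq:ci}
|c_i|\sin\omega_i=(1-y_i^2)\,|\partial_yf(x,y_i)| .
\end{equation}
Both constructions below are carried out for each $x$.

\medskip\noindent\textbf{Lower bound.} We perturb $f$ at high frequency near each endpoint. Let $\chi$ be the square of the characteristic function of a smooth even density supported in $[-\frac12,\frac12]$. It is an even Schwartz function with $0\le\chi\le1=\chi(0)$ and angular frequencies in $[-1,1]$. For $\epsilon>0$ and an integer $J\ge2$, define
\[
\mathcal F(z)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{\ii j(1+2\epsilon)z}\ge0,\qquad
h(z)=z\,\chi(\epsilon z)\,(\mathcal F(z)-1),\qquad I=\int_0^\infty h .
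\]
Then $h$ is an odd Schwartz function whose angular frequencies have modulus at least $1+\epsilon$. The function $z+h(z)=z\,(1-\chi(\epsilon z)+\chi(\epsilon z)\mathcal F(z))$ is a nonnegative multiple of $z$. So for every real $c$,
\begin{equation}\label{eq:I}
\int_\R\big[(cz+ch(z))_+-(cz)_+\big]\mathrm dz=|c|\,I .
\end{equation}
Let $G(s)=s\chi(s)$. Two integrations by parts give
\[
\int_0^\infty z\chi(\epsilon z)\cos(\nu z)\,\mathrm dz=-\frac1{\nu^2}-\frac1{\nu^2}\int_0^\infty G''(s)\cos(\nu s/\epsilon)\,\mathrm ds .
\]
By the Riemann--Lebesgue lemma, $I\to-2\sum_{j=1}^{J-1}(1-j/J)j^{-2}$ as $\epsilon\to0$. This tends to $-\pi^2/3$ as $J\to\infty$.

Now fix $\epsilon$ and $J$. For $\omega\in[0,\pi]$ set $\tilde f(x,\cos\omega)=f(x,\cos\omega)+\eta(\omega)$, where
\[
\eta(\omega)=\sum_{i=1}^r\frac{c_i}N\sum_{m\in\Z}\big[h(N(\omega-\omega_i+2\pi m))+h(N(\omega+\omega_i+2\pi m))\big].
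\]
The function $\eta$ is odd and $2\pi$-periodic, and its Fourier coefficients of order at most $N$ vanish. If $q$ is a polynomial of degree at most $k$, then $q(\cos\omega)\sin\omega$ is an odd trigonometric polynomial of degree at most $N$. Hence $\int_0^\pi\eta(\omega)q(\cos\omega)\sin\omega\,\mathrm d\omega=0$. Since $\|\eta\|_\infty=O(1/N)$ and $f>0$, for large $k$ the function $\tilde f$ is the density of a law $\tilde Q\in\cQ_k(Q)$.

Choose small disjoint neighbourhoods of the $\omega_i$. Outside them, $\eta=O(N^{-3})$ on $[0,\pi]$. In the $i$th one, $\eta(\omega_i+z/N)=c_ih(z)/N+O(N^{-3})$ uniformly, and $NF(\omega_i+z/N)\to c_iz$. Also $|(F+\eta)_+-F_+|\le|\eta|$. Dominated convergence and \eqref{eq:I} give
\[
N^2\int_0^\pi\big[(F+\eta)_+-F_+\big]\sin\omega\,\mathrm d\omega\longrightarrow I\sum_i|c_i|\sin\omega_i .
\]
Average over $x$ and apply \eqref{eq:level} and \eqref{eq:ci}. Letting $I\to-\pi^2/3$ yields $\liminf_kk^2(\ell_k(Q)-\ell(Q))\ge\Gamma(Q)$.

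\medskip\noindent\textbf{Upper bound.} Consider the odd function
\[
\rho(z)=\sgn z-\frac{\sin^2\pi z}{\pi^2}\Big(\sum_{j\ne0}\frac{\sgn j}{(z-j)^2}+\frac2z\Big).
\]
Vaaler \cite[Theorem 6 and Corollary 7]{vaaler} shows that, for $s\ne0$,
\[
\int_\R\rho(z)e^{-2\pi\ii sz}\mathrm dz=\frac{1-\mathcal J(s)}{\pi\ii s},\qquad
\mathcal J(s)=\begin{cases}\pi s(1-|s|)\cot\pi s+|s|,&|s|<1,\\0,&|s|\ge1.\end{cases}
\]
The identity $\sum_j(z-j)^{-2}=\pi^2/\sin^2\pi z$ gives, for $z>0$,
\[
\rho(z)=\frac{\sin^2\pi z}{\pi^2}\Big(\frac1{z^2}+2\sum_{j\ge1}\frac1{(z+j)^2}-\frac2z\Big)
=\frac{\sin^2\pi z}{\pi^2}\sum_{j\ge0}\frac1{(z+j)^2(z+j+1)^2}.
\]
The first form shows $\rho(z)\le1$, and the second shows $0\le\rho(z)\le C(1+z)^{-3}$. Since $\mathcal J(s)=1-\pi^2s^2/3+O(|s|^3)$, differentiating the transform at zero gives $\int_\R z\rho(z)\,\mathrm dz=1/6$.

Let $u=\one\{F>0\}$. This even step function jumps by $\sigma_i=\sgn c_i$ at $\omega_i$ and by $-\sigma_i$ at $-\omega_i$. Let $\rho_N(\omega)=\sum_{m\in\Z}\rho(N(\omega+2\pi m)/2\pi)$, and define
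\begin{equation}\label{eq:vaaler}
p(x,\cos\omega)=u(\omega)-\frac12\sum_i\sigma_i\big[\rho_N(\omega-\omega_i)-\rho_N(\omega+\omega_i)\big]-C_1N^{-3}.
\end{equation}
For $|j|\ge N$, the $j$th Fourier coefficient of $\rho_N$ is $1/(\pi\ii j)$, and that of $u$ is $\sum_i\sigma_i(e^{-\ii j\omega_i}-e^{\ii j\omega_i})/(2\pi\ii j)$. These cancel in \eqref{eq:vaaler}. The right side is even, so it agrees almost everywhere with a member of $\Pi_k$. Near $\omega_i$, the quantity $u(\omega)-\frac12\sigma_i\rho(N(\omega-\omega_i)/2\pi)$ lies in $[0,1]$ and all other terms are $O(N^{-3})$. Hence $p\in\Pi_{k,2}$ for a suitable constant $C_1$ and all large $k$.

It remains to correct the coverage. For one context $x_0$ with $r\ge1$, replace $\omega_1$ by $\omega_1+s/N$ with $|s|\le1$, both in $u$ and in \eqref{eq:vaaler}. Call the result $p_s$. The preceding paragraph holds uniformly in $s$. Since $\rho$ is odd and integrable and $f$ is continuous,
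\[
N\,(Qp_s-1+\alpha)\longrightarrow-\sigma_1P_X(x_0)\,t\sin(\omega_1)\,s
\]
uniformly in $s$. By continuity in $s$, there are $s_N\to0$ such that $p=p_{s_N}$ has $Qp=1-\alpha$. For this $p$,
\[
t\,(\mu p-\ell(Q))=\mu\big((f-t)(\one\{f>t\}-p)\big).
\]
Moving the jump of $u$ contributes $O(s_N^2/N^2)$ to the right side. For the term of \eqref{eq:vaaler} centred at the (possibly moved) jump $\omega_i'$, substitute $\omega=\omega_i'+2\pi z/N$. Dominated convergence, with bound $C(1+|z|)^{-2}$, gives
\[
\frac{N^2\sigma_i}2\int_0^\pi F(\omega)\,\rho\Big(\frac{N(\omega-\omega_i')}{2\pi}\Big)\sin\omega\,\mathrm d\omega
\longrightarrow2\pi^2|c_i|\sin\omega_i\int_\R z\rho(z)\,\mathrm dz=\frac{\pi^2}3|c_i|\sin\omega_i .
\]
The remaining terms are $O(N^{-3})$, and so is $\mu(p_+)-\mu p$. By \eqref{eq:ci}, $\mu(p_+)=\ell(Q)+(\Gamma(Q)+o(1))/k^2$. Together with \eqref{eq:dual}, this proves both claims. \qed

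\subsection{Proof of Theorem \ref{thm:main}}

We first prove two lower bounds. The first hides any change of the target law that preserves $k$ moments. For a target slate $a^*$ and a set $S$ of slots, define the additive function
\[
u_S(a)=\frac1{|S|}\sum_{l\in S}\frac{K\one\{a_l=a_l^*\}-1}{K-1}\in\Big[-\frac1{K-1},1\Big].
\]
Then $u_S(a^*)=1$. Under uniform logging, the summands are independent with mean zero and variance $1/(K-1)$.

\begin{lemma}\label{lem:match}
Let $K\ge3$, with $\pi^b$ uniform and $\pi^*$ deterministic. There is an absolute constant $C_0$ such that, for all $Q$, $k$, $L$ and $n$,
\[
\cL_n(Q)\ge\ell_k(Q)-\frac4\alpha\,\epsilon^{1/3},\qquad\text{where }\epsilon=n\Big(\frac{C_0(k+1)}L\Big)^{k+1}.
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon<1$. Put $\eta=\epsilon^{1/3}$ and take $\tilde Q\in\cQ_k(Q)$. Let $u=u_{\{1,\dots,L\}}$, with $a^*=a^*(X)$. Consider units with response
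\[
Y(a)=u(a)Y^*+(1-u(a))\zeta,\qquad|Y^*|\le1,\quad|\zeta|\le\tfrac13 .
\]
Since $u\in[-\frac12,1]$, they satisfy \eqref{eq:model}, and $Y(a^*)=Y^*$.

Let $\psi$ be the density of a sum of $k+2$ independent centred uniform variables, each on an interval of length $1/(3(k+2))$. It is supported in $[-\frac16,\frac16]$, and $\psi^{(k)}$ is Lipschitz with constant at most $(6(k+2))^{k+2}\le C^{k+1}(k+1)!$. Define $P$ and $\tilde P$ as mixtures of two components, in each of which $\zeta$ is independent of $(X,Y^*)$.
\begin{itemize}\itemsep0pt
\item With probability $\eta$, $\zeta$ is uniform on $[-\frac13,\frac13]$, and $(X,Y^*)\sim Q$ under both laws.
\item With probability $1-\eta$, $\zeta\sim\psi$, and $(X,Y^*)$ has law $Q$ under $P$ and $\tilde Q$ under $\tilde P$.
\end{itemize}
The target laws are $Q$ and $\bar Q=(1-\eta)\tilde Q+\eta Q$. Any $g$ feasible for $\ell(\bar Q)$ has $\tilde Qg\ge1-\alpha-\eta$. So \eqref{eq:mix} gives $\ell(\bar Q)\ge\ell(\tilde Q)-2\eta/\alpha$.

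Condition on $(X,A)=(x,a)$, and suppose that $|u|\le1/13$. Observing $Y$ is equivalent to observing $\zeta+vY^*$, where $v=u/(1-u)$ has $|v|\le\frac{13}{12}|u|\le\frac1{12}$. The two densities of this variable at $z$ differ by
\[
(1-\eta)\int\psi(z-vy)\,(\tilde Q-Q)(\mathrm dy\mid x).
\]
This vanishes for $|z|>1/4$. For $|z|\le1/4$, expand $\psi$ around $z$ to order $k$. The polynomial part integrates to zero, so the difference is at most $(C|u|)^{k+1}$ in absolute value. On the same range, the first component makes both densities at least $3\eta/2$. The conditional squared Hellinger distance is therefore at most $(C|u|)^{2k+2}/\eta$. After enlarging $C$, this bound also holds for $|u|>1/13$, since the squared distance never exceeds $2$.

Hoeffding's inequality gives $\E u^{2k+2}\le(C(k+1)/L)^{k+1}$. Hence $nd_H^2\le\epsilon/\eta=\epsilon^{2/3}$ for a suitable $C_0$. Apply \eqref{eq:two} and take the supremum over $\tilde Q$.
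\end{proof}

The second bound loses a constant factor but applies more widely. It splits the target outcome into $m$ independent shares and changes only the fractional part of their sum.

\begin{lemma}\label{lem:share}
Consider any instance of \eqref{eq:model} with deterministic $\pi^*$. Let $Q$ be regular, let $(x_0,y_0)\in\cE$ and let $a^*$ be the target action at $x_0$. Let $g_1,\dots,g_m$ be independent random functions in $\cV_1$ with $|g_j|\le B$, such that each $U_j=g_j(a^*)$ is uniform on $[-\frac12,\frac12]$. Put
\[
r_j(a)=\E\,\big|\E[e^{2\pi\ii U_j}\mid g_j(a)]\big|^2 .
\]
There are $c,m_0>0$, depending only on $Q$, $\alpha$ and $B$, such that if $m\ge m_0$ and
\begin{equation}\label{eq:hidden}
n\,\E_{\pi^b}\Big[\prod_{j=1}^mr_j(A)\,\Big|\,X=x_0\Big]\le m^{-3},
\end{equation}
then $\cL_n(Q)\ge\ell(Q)+c/m^2$. The two populations used have COPP weights $w\le1+O(1/m)$.
\end{lemma}

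\begin{proof}
Choose $\sigma\in\{\pm1\}$ and $\gamma,\varrho>0$ so that $[y_0-\varrho,y_0+\varrho]\subset[-1,1]$ and $\sigma(f(x_0,y)-t)/(y-y_0)\ge\gamma$ for $0<|y-y_0|\le\varrho$.

Let $\beta=\beta_m$ be the density of $\sum_jU_j$. It is even and unimodal, and $\beta_m(0)\asymp m^{-1/2}$ by the local limit theorem. Splitting the sum into two nearly equal halves, of sizes $m_1$ and $m_2$, gives
\[
\|\beta''\|_1\le\|\beta_{m_1}'\|_1\|\beta_{m_2}'\|_1=4\beta_{m_1}(0)\beta_{m_2}(0)=O(1/m).
\]
Set $h=\varrho/(Bm)$ and $\eta=\gamma h^2/(2\pi\beta(0))=O(m^{-3/2})$.

Under $P$, a unit with context $x_0$ is \emph{special} with probability $\eta$. It then has the response $y_0+h\sum_jg_j(a)$, which lies within $\varrho$ of $y_0$. Special units contribute
\[
b(y)=\frac\eta h\,\beta\Big(\frac{y-y_0}h\Big)\le\frac{\gamma h}{2\pi}
\]
to the conditional target density. For large $m$ this is below $f(x_0,y)$. All other units have responses that are constant in $a$, distributed so that the target law is $Q$.

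To obtain $\tilde P$, multiply the law of $(g_1,\dots,g_m)$ by $1-\sigma\sin(2\pi\sum_jU_j)$. This factor is nonnegative and has mean one. The target density at $x_0$ becomes
\[
\tilde f(x_0,y)=f(x_0,y)-\sigma\,b(y)\sin\big(2\pi(y-y_0)/h\big).
\]
In both populations, the logged outcome law at $x_0$ is at least $(f-b)\,\mathrm dy$ and the target density is at most $f+b$. This proves the claim about $w$.

Since $|\tilde f-f|\le\gamma|y-y_0|$, the functions $\tilde f-t$ and $f-t$ never have opposite signs. Two integrations by parts then give, for large $m$,
\[
\int\big[(f-t)_+-(\tilde f-t)_+\big](x_0,y)\,\mathrm dy=\eta\int_0^\infty\beta(z)\sin(2\pi z)\,\mathrm dz
\ge\eta\Big(\frac{\beta(0)}{2\pi}-\frac{\|\beta''\|_1}{4\pi^2}\Big)\ge\frac{\gamma h^2}{8\pi^2}.
\]
By \eqref{eq:level}, $\ell(\tilde Q)\ge\ell(Q)+2c/m^2$ for some $c>0$.

To compare the logs, also reveal whether a unit is special and, if so, the values $g_1(A),\dots,g_m(A)$. This can only increase the $\chi^2$ divergence. The likelihood ratio equals one for other units. For a special unit with $A=a$, independence shows that it equals
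\[
1-\sigma\operatorname{Im}\prod_j\E[e^{2\pi\ii U_j}\mid g_j(a)].
\]
Hence $d_H^2\le\eta\,\E[\prod_jr_j(A)\mid X=x_0]$. By \eqref{eq:hidden}, $\sqrt n\,d_H=O(m^{-9/4})$, and \eqref{eq:two} completes the proof.
\end{proof}

We bound $r_j$ with the following estimate. Let $U$ be uniform on $[-\frac12,\frac12]$, and let $\zeta$ be independent with density $\psi_0(z)=\cos^2(\pi z/2)\one\{|z|\le1\}$. Then, for all $v\in\R$,
\begin{equation}\label{eq:noise}
\E\,\big|\E[e^{2\pi\ii U}\mid\zeta+vU]\big|^2\le\pi^2v^2/6 .
\end{equation}
Indeed, write $\psi_U=\psi_0(z-vU)$ and let $U'$ be an independent copy of $U$. Since $\E e^{2\pi\ii U}=0$, Cauchy--Schwarz gives
\[
|\E e^{2\pi\ii U}\psi_U|^2=|\E e^{2\pi\ii U}(\psi_U-\psi_{U'})|^2\le4\,\E\psi_U\cdot\E(\sqrt{\psi_U}-\sqrt{\psi_{U'}})^2 .
\]
Divide by $\E\psi_U$ and integrate over $z$. The left side of \eqref{eq:noise} is then at most $4v^2\,\E(U-U')^2\,\|(\sqrt{\psi_0})'\|_2^2=4v^2\cdot\frac16\cdot\frac{\pi^2}4$.

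\medskip
We can now prove the theorem. Put $d=L(K-1)$. For $1\le k\le L$,
\begin{equation}\label{eq:N}
\max\{2^k,(L/k)^k\}\le N_k\le(ed/k)^k,\qquad\text{and}\qquad N_k\ge2N_{k-1}\ \text{ if }k\le L/3 .
\end{equation}
The last bound holds because consecutive terms of $N_k$ then have ratio at least two. In all upper bounds we apply Proposition \ref{prop:program} with $\Lambda=N_k$, which is allowed for every target policy.

\medskip\noindent\textbf{Part (a).} Lemma \ref{lem:match} gives the lower bound. For the upper bound, take $B=(n/N_k)^{1/4}$. Then $B\to\infty$ and $\delta\to0$. Every $p$ that is feasible in \eqref{eq:dual} eventually lies in $\Pi_{k,B}$, so $\limsup\cL_n(Q)\le\ell_k(Q)$.

\medskip\noindent\textbf{Part (b).} By \eqref{eq:N}, $k_n\to\infty$, $k_n=o(L)$ and $\log n\sim k_n\log(L/k_n)$. It follows that $\log(L/\log n)\sim\log(L/k_n)$, which gives the second equivalence.

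For the upper bound, take $B=2$ and $k=k_n-\lceil\sqrt{k_n}\,\rceil$. Then $N_k/n\le2^{-\sqrt{k_n}}$, so $\delta=o(k_n^{-2})$. By Propositions \ref{prop:program} and \ref{prop:moments}, the excess length is at most $(\Gamma(Q)+o(1))/k_n^2$.

For the lower bound, let $q=k_n+1$, so that $n<N_q$. Fix $\tau\in(0,1)$ and apply Lemma \ref{lem:match} with $k+1=\lceil(1+\tau)q\rceil\le2q$. Since $q/L\to0$, eventually
\[
\epsilon\le(eKL/q)^q(2C_0q/L)^{(1+\tau)q}=\big(eK(2C_0)^{1+\tau}(q/L)^\tau\big)^q\le e^{-q}.
\]
By Proposition \ref{prop:moments}, $\liminf k_n^2(\cL_n(Q)-\ell(Q))\ge\Gamma(Q)/(1+\tau)^2$. Let $\tau\to0$.

\medskip\noindent\textbf{Part (c).} For the upper bound, take $B=2$ and $k=\lfloor k_n/6\rfloor$. By \eqref{eq:N}, $n\ge N_{2k}\ge2^kN_k$. Propositions \ref{prop:program} and \ref{prop:moments} then give excess length $O(k_n^{-2})$.

For the lower bound, again let $q=k_n+1$. Suppose first that $q\le10^{-4}L$. Take $m=3q$ disjoint sets of slots $S_1,\dots,S_m$, each of size $\lfloor L/m\rfloor\ge L/(2m)$. With independent $U_j$ and $\zeta_j\sim\psi_0$, set
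\[
g_j=u_{S_j}U_j+(1-u_{S_j})\zeta_j,\qquad\text{so that }|g_j|\le\tfrac52 .
\]
If $|u_{S_j}|\le\frac12$, then \eqref{eq:noise} with $v=u_{S_j}/(1-u_{S_j})$ gives $r_j\le7u_{S_j}^2$. Otherwise the same bound follows from $r_j\le1$. The blocks are independent, so $\E\prod_jr_j(A)\le(14m/d)^m$. Hence
\[
n\,\E\prod_jr_j(A)\le\Big(\frac{ed}q\Big)^q\Big(\frac{42q}d\Big)^{3q}\le(e\cdot42^3\cdot10^{-8})^q\le3^{-m}\le m^{-3}.
\]
If instead $q>10^{-4}L$, take $m=L$ and $g_j(a)=U_j\one\{a_j=a_j^*\}$. Then $\prod_jr_j(a)=\one\{a=a^*\}$, and \eqref{eq:hidden} is the assumption $n\le K^L/L^3$. In both cases $k_n\le m\le10^4(k_n+1)$, so Lemma \ref{lem:share} gives the result.

\medskip\noindent\textbf{Other logging policies.} Each lower bound uses $\pi^b$ only through the expectation of one of the functions $u^{2k+2}$, $\prod_j7u_{S_j}^2$ and $\one\{a=a^*\}$. These depend only on which slots of $a$ and $a^*$ agree. If $a^*$ is drawn uniformly, this pattern has the same law as under uniform logging, whatever $\pi^b$ is. So some fixed $a^*$ makes the expectation no larger than the value used above. In part (b), let $\tau\to0$ slowly along the sequence. \qed

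\subsection{Proof of Theorem \ref{thm:dose}}

\emph{Upper bound.} For a given context, map the logged cube affinely onto $[-1,1]^D$. The target action then has coordinates bounded by some $R\ge1$. The Legendre polynomial of degree $j$ is bounded by $(2R)^j$ on $[-R,R]$, and its mean square on $[-1,1]$ is $1/(2j+1)$. Expand $v\in\cV_k$ in products of Legendre polynomials and apply Cauchy--Schwarz. This gives $v(a^*)^2\le C_2^k\,\E_{\pi^b}[v(A)^2\mid x]$ for all $k\ge1$, where $C_2>1$ depends only on the policies and $D$. So $\Lambda_k\le C_2^k$. Take $k=\lfloor\log n/(2\log C_2)\rfloor$, $\Lambda=\sqrt n$ and $B=2$. By Propositions \ref{prop:program} and \ref{prop:moments}, the excess length is $O((\log n)^{-2})$.

\medskip\noindent\emph{Lower bound.} Take $(x_0,y_0)\in\cE$. Let $\Delta>0$ be the sup-norm distance from $a^*$ to the support of $\pi^b(\cdot\mid x_0)$. With independent $U_j$ and $\zeta_{jl}\sim\psi_0$, set
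\[
g_j(a)=U_j+\frac3\Delta\sum_{l=1}^D\zeta_{jl}(a_l-a_l^*),\qquad\text{so that }|g_j|\le\frac12+\frac{6D}\Delta .
\]
Every logged action has a coordinate $l$ with $|a_l-a_l^*|\ge\Delta$. Revealing $\zeta_{jl'}$ for all $l'\ne l$ can only increase $r_j(a)$. It leaves an observation $\zeta_{jl}+vU_j$ with $|v|\le1/3$. By \eqref{eq:noise}, $r_j(a)\le\pi^2/54<1/e$. With $m=\lceil2\log n\rceil$, the left side of \eqref{eq:hidden} is at most $1/n$, which is below $m^{-3}$ for large $n$. Lemma \ref{lem:share} gives $\cL_n(Q)-\ell(Q)\ge c/m^2$. \qed

\end{document}
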